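\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\ball}{\mathtt{B}}
\newcommand{\opt}{\phi^{opt}}
\newcommand{\new}{\mathrm{new}}
\DeclareMathOperator{\net}{net}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\claim}{claim}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

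\begin{document}

\title{An Approximation Scheme for the Fuzzy $K$-Means Problem in Arbitrary Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fuzzy $K$-means problem is the standard soft version of the APX-hard $K$-means problem.
We prove that, for every fixed fuzzifier, it has a randomized polynomial-time approximation scheme in arbitrary metric spaces.
The number of clusters is part of the input, and exactly $K$ means are chosen.
The exponent of the runtime is polynomial in $1/\eps$, which we show to be necessary under the randomized exponential time hypothesis.
We also obtain approximation schemes with unrestricted means in Euclidean and $\ell_1$ spaces of any dimension and on networks.
\end{abstract}

\section{Introduction}

A hard clustering assigns each data point to one cluster, whereas a soft clustering may divide it among several.
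The best known objective of the second kind is \emph{fuzzy $K$-means} \cite{dunn73,bezdek84}.
Its softness is governed by a constant $m>1$, the fuzzifier, and the limit $m=1$ is the $K$-means problem.
The objective makes sense in every metric space.
Versions of it are known as fuzzy $K$-medoids \cite{kjny01}, $K$-harmonic means \cite{zhd99}, probabilistic distance clustering \cite{bi08}, and fuzzy clustering on networks \cite{ei26}.

For hard clustering, the existence of a polynomial-time approximation scheme (PTAS) depends on the geometry.
There is a PTAS in Euclidean spaces of fixed dimension, in minor-free graphs, and in doubling metrics \cite{ckm16,frs16,cfs21}, and recent work treats partially doubling metrics \cite{dhpsy26}.
In general metrics, $K$-median and $K$-means are APX-hard \cite{jms02}, and so is $K$-means in Euclidean spaces of high dimension \cite{acks15}.

Much less is known about fuzzy $K$-means.
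Bl\"omer, Brauer, and Bujna gave approximation schemes for Euclidean inputs and constant $K$ \cite{bbb16}, and accelerated them with coresets \cite{bbb18}.
Their runtimes are exponential in $K$.
Brauer showed that the single-swap heuristic for the discrete problem is PLS-complete \cite{brauer17}, and Huleihel et al.\ studied algorithms that may query an oracle about the target clustering \cite{hmp21}.
For general $K$, a good hard clustering is an $\cO(K^{m-1})$-approximation, and we know of no published polynomial-time algorithm with a ratio independent of $K$.
The paper \cite{bbb18} ends by asking whether a constant factor can be achieved, what can be gained from extra means, and whether a PTAS for general $K$ can be ruled out as it can for $K$-means.

\subsection{Our Result}

We show that fuzzy $K$-means has a PTAS for general $K$, and that no assumption on the geometry is needed.
On an arbitrary metric given by $L$ bits, our algorithm finds a $(1+\eps)$-approximation with exactly $K$ means in time $L^{\poly(1/\eps)}$ (Theorem~\ref{thm:main}).
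Thus, the hardness of approximation of metric $K$-median and $K$-means disappears for every fixed $m>1$.
Theorem~\ref{thm:lower} shows that the exponent has to grow polynomially in $1/\eps$.
In Section~\ref{sec:appl} we treat unrestricted means, which answers the three questions above in their original setting.

The reason for this difference is that the fuzzy cost of a point depends on all means, with an influence that decays polynomially in the distance.
If the number of means around a point grows quickly with the radius, then the nearby means hardly matter.
If it grows slowly, then a random partition rarely separates the point from its nearby means.
Three obstacles remain.
The partition has to be drawn without knowing the optimal means.
Its cells have unboundedly many subcells, all of which interact.
Finally, the optimal cost may change drastically with a single additional mean.

We build on several known ideas.
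Improving a reference solution through a random hierarchy, and moving points to their reference means, follows Cohen-Addad, Feldmann, and Saulpic \cite{cfs21}.
Paying for extra means by deleting unmatched ones appears in \cite{ckm16,cfs21}.
Our partition modifies that of C\u{a}linescu, Karloff, and Rabani \cite{ckr04}, with the local-growth analysis of \cite{frt04}.
We also use Maurey's sampling argument \cite{pisier81} and the formulation of dynamic programs as linear programs \cite{mrc90}.
We prove the versions that we need.

\section{Preliminaries}

We fix rational constants $m>1$ and $z\ge1$.
The $\cO$-notation hides factors that depend only on them.
Fuzzy $K$-means is the case $z=2$, and fuzzy $K$-median is the case $z=1$.

\begin{definition}[Metric fuzzy $K$-means]\label{def:problem}
An instance consists of data points $X$ with positive integer weights $w$, candidates $F$, a rational pseudometric $d$ on $V=X\cup F$, and a positive integer $K\le|F|$.
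The task is to find means $M\subseteq F$ with $|M|=K$ and memberships $r:X\times M\to[0,1]$ minimizing
\[ \sum_{x\in X}w(x)\sum_{y\in M}r(x,y)^m d(x,y)^z \quad\text{subject to}\quad \forall x\in X:\ \sum_{y\in M}r(x,y)=1 \ . \]
\end{definition}

Several means at one location can be allowed by including candidates at distance zero.

\subsection{Soft Distances}

Let $p=z/(m-1)$.
For a set $M\subseteq F$ of any size, the optimal memberships of $x$ are proportional to $d(x,y)^{-p}$ \cite{bezdek84}.
Hence, the cost of $M$ is
\[ \phi(M)=\sum_{x\in X}w(x)\rho_M(x)^z\ ,\quad\text{where}\quad \rho_M(v)=P_M(v)^{-1/p}\ ,\quad P_M(v)=\sum_{y\in M}d(v,y)^{-p}\ . \]
We call $P_M(v)\in[0,\infty]$ the \emph{potential} and $\rho_M(v)$ the \emph{soft distance}.
The optimal cost with $K$ means is $\opt$.
Clearly, $|M|^{-1/p}d(v,M)\le\rho_M(v)\le d(v,M)$.

If every distance $d(v,y)$ grows by at most $\tau$, then so does $\rho_M(v)$.
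This is clear if $\rho_M(v)=0$, and otherwise each distance grows by a factor of at most $1+\tau/\rho_M(v)$.
In particular,
\begin{equation}\label{eq:lip}
\rho_M(v')\le\rho_M(v)+d(v,v')\ .
\end{equation}

Instances with $\opt=0$ are easily recognized and solved.
Otherwise, $\opt$ is at least $K^{1-m}$ times the $z$-th power of the smallest positive distance.
We may therefore make $X$ and $F$ disjoint by duplicating points, and add a tiny $\tau>0$ of polynomial bit length to all distances between distinct elements, with negligible effect on the costs.
After scaling, distinct elements have distance at least $1$.
We assume that $\eps$ is sufficiently small and that $K\ge1/\eps$, since otherwise we can enumerate all solutions.
As usual, we describe the algorithm with exact values of powers.
Rounding them to polynomially many bits only affects constants.

\subsection{Counting Points in Balls}

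Let $\ball(v,R)$ be the closed ball of radius $R$ around $v$, and let $n_Y(v,R)=|Y\cap\ball(v,R)|$.
For the measure $\omega(dR)=pR^{-p-1}dR$ we have
\[ P_M(v)=\int_0^\infty n_M(v,R)\,\omega(dR)\qquad\text{and}\qquad\int_0^\infty h(cR)\,\omega(dR)=c^p\int_0^\infty h(R)\,\omega(dR)\ . \]
We can thus compare potentials by counting points in balls.

\begin{lemma}[nets]\label{lem:net}
Given $Y\subseteq V$ and a measure $\nu$ on $V$, we can compute in polynomial time a set $Y'=\net(Y,\nu)\subseteq Y$ with $|Y'|\le\nu(V)$ such that, for all $v$ and $R$,
\[ n_{Y'}(v,3R)\ge\min\{n_Y(v,R),\lfloor\nu(\ball(v,R))\rfloor\}\ . \]
\end{lemma}
\begin{proof}
As long as possible, take a ball of smallest radius that is centered at an unchosen point of $Y$ and has remaining mass at least $1$.
Choose its center and delete one unit of mass from the ball.
Suppose that some point of $Y\cap\ball(v,R)$ is never chosen.
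While $\ball(v,R)$ has remaining mass at least $1$, the process continues with radii at most $2R$.
At least $\lfloor\nu(\ball(v,R))\rfloor$ of these steps delete mass from $\ball(v,R)$, and each of those chooses a point of $\ball(v,3R)$.
\end{proof}

If $\nu$ gives mass $c\le1$ to each point of $Y$ and none to other points, we call $Y'$ a \emph{$c$-thinning} of $Y$.
It satisfies $|Y'|\le c|Y|$ and $n_{Y'}(v,3R)\ge\lfloor c\,n_Y(v,R)\rfloor$.
The next lemma is Vitali's covering argument in a form that needs no doubling condition (cf.\ \cite{ntv98}).

\begin{lemma}[covering]\label{lem:cover}
Let $Y\subseteq V$, let $\nu$ be a measure on $V$, and let $c>0$.
The points $v$ with $n_Y(v,R_v)>c\,\nu(\ball(v,2R_v))$ for some $R_v\ge0$ have total measure at most $|Y|/c$.
\end{lemma}
\begin{proof}
Repeatedly select an uncovered such point $v$ with largest $R_v$ and cover $\ball(v,2R_v)$.
The balls $\ball(v,R_v)$ of the selected points are disjoint.
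Summing their inequalities gives the claim.
\end{proof}

\section{An Approximation Scheme for Metric Fuzzy \texorpdfstring{$K$}{K}-Means}

\begin{theorem}\label{thm:main}
Fix $m>1$ and $z\ge1$.
There is a randomized algorithm that, given $\eps\in(0,1)$ and an instance of metric fuzzy $K$-means of bit length $L$, computes $M\subseteq F$ with $|M|=K$ such that $\phi(M)\le(1+\eps)\opt$ with probability at least $1-2^{-L}$.
Its runtime is $L^{\poly(1/\eps)}$, where the polynomial depends only on $m$ and $z$.
\end{theorem}

The theorem follows by iterating a single improvement step.

\begin{lemma}\label{lem:improve}
Given a set $A$ of $K$ means, Algorithm~\ref{alg:improve} computes in time $L^{\poly(1/\eps)}$ a set of $K$ means whose cost is at most $\opt+\cO(\eps)\phi(A)$ with probability at least $\eps/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Any $K$ means have cost at most $2^{\poly(L,1/\eps)}\opt$.
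In each round, apply Lemma~\ref{lem:improve} polynomially many times and keep the best result.
Except with exponentially small probability, the costs satisfy $\phi_{j+1}\le\opt+\cO(\eps)\phi_j$.
After polynomially many rounds, the cost is $(1+\cO(\eps))\opt$, and we rescale $\eps$.
\end{proof}

We prove Lemma~\ref{lem:improve} in four steps.
We first replace $\phi$ by a bounded surrogate cost.
We then decompose the metric so that most points keep most of their optimal potential.
Next, we prove a rounding lemma for labelings of trees, and finally we use it to minimize the surrogate cost.

\subsection{From Fuzzy Cost to Bounded Cost}\label{sec:surrogate}

\paragraph{Removing Means}
We begin by determining how many means a solution can spare.

\begin{definition}[kept, lost, new]
Let $A,M\subseteq F$ be non-empty with $|A|\ge2$, and let $r_a=\rho_{A\setminus\{a\}}(a)$ for $a\in A$.
The mean $a$ is \emph{kept} by $M$ if $d(a,M)\le r_a/32$, and \emph{lost} otherwise.
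The \emph{partner} of a kept mean is a fixed closest element of $M$.
The remaining elements of $M$ are \emph{new} and form the set $M_\new$.
\end{definition}

Since $r_a\le d(a,A\setminus\{a\})$, every kept mean is the unique element of $A$ closest to its partner.
In particular, partners are distinct.
Moreover, for every $a\in A$, the partners in $\ball(a,R)$ belong to means in $\ball(a,2R)$.
Hence, if $n_{M_\new}(a,R)\le c\,n_A(a,2R)$ for all $R$, then
\begin{equation}\label{eq:dominated}
P_M(a)\le(c+1)\int_{d(a,M)}^\infty n_A(a,2R)\,\omega(dR)\le(c+1)\left(d(a,M)^{-p}+2^pr_a^{-p}\right)\ .
\end{equation}

\begin{lemma}[pruning]\label{lem:prune}
There is a constant $c_0\ge1$ such that the following holds.
If $u$ means of $A$ are lost by $M$, then some $W\subseteq A$ satisfies
\[ |W|\ge(u+|A|-|M|)/4\qquad\text{and}\qquad\phi(A\setminus W)\le c_0(\phi(A)+\phi(M))\ . \]
\end{lemma}
\begin{proof}
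Let $Y$ be the set of lost means $a$ with $n_{M_\new}(a,R)\le2n_A(a,2R)$ for all $R$.
By Lemma~\ref{lem:cover}, $|Y|\ge u-|M_\new|/2=(u+|A|-|M|)/2$.
For $a\in Y$ we have $d(a,M)>r_a/32$, so \eqref{eq:dominated} gives $r_a=\cO(\rho_M(a))$.

Let $Y'$ be a $\frac12$-thinning of $Y$, let $W=Y\setminus Y'$, and let $A'=A\setminus W$.
Then $|W|\ge|Y|/2$, and $n_{A'}(v,3R)\ge(n_A(v,R)-1)/2$ for all $v$ and $R$.
If $a\in A$ is closest to $v$, integration yields
\begin{equation}\label{eq:half}
P_{A'}(v)\ge\tfrac12\,3^{-p}P_{A\setminus\{a\}}(v)\ .
\end{equation}
Consider $x\in X$ with closest mean $a\in A$.
If $d(x,a)^{-p}\le P_A(x)/2$, then $\rho_{A'}(x)=\cO(\rho_A(x))$ by \eqref{eq:half}.
Otherwise $d(x,a)=\cO(\rho_A(x))$, which gives the same bound if $a\in A'$.
If $a\in W$, we use \eqref{eq:lip} and \eqref{eq:half} with $v=a$ to obtain
\[ \rho_{A'}(x)\le d(x,a)+\cO(r_a)\le d(x,a)+\cO(\rho_M(a))=\cO(\rho_A(x)+\rho_M(x))\ .\qedhere \]
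\end{proof}

From now on, $A$ is the input of Lemma~\ref{lem:improve}, $\Phi=\phi(A)$, and $O$ is an optimal set of $K$ means.
The \emph{slack} $s\in\{1,\dots,K\}$ is the least positive integer such that every set of $K-s$ means costs more than $3c_0\Phi$, where $\phi(\emptyset)=\infty$.
The algorithm tries all values of $s$, and we analyze the correct one.
By Lemma~\ref{lem:prune},
\begin{equation}\label{eq:slack}
\text{a set of $K+j$ means of cost at most $2\Phi$ loses at most $4s+j$ means of $A$.}
\end{equation}
In particular, $O$ loses at most $4s$ means and $|O_\new|\le4s$.

\paragraph{The Surrogate Cost}
Let $\delta=\eps^{z+m+1}$, and let $\nu$ be the measure on $X$ with $\nu(x)=s\,w(x)\rho_A(x)^z/(\delta\Phi)$.
We set $S=\net(F,\nu)$, so that $|S|\le s/\delta$, and call $G=A\cup S$ the \emph{guide}.
Further, let
\[ q(v,R)=\max\left\{\lfloor\eps\,n_A(v,R/3)\rfloor,\lfloor\eps\delta\,n_S(v,R/3)\rfloor\right\}\qquad\text{and}\qquad Q(v)=\int_0^\infty q(v,R)\,\omega(dR)\ . \]
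We have $0<Q(v)<\infty$, where positivity follows from $K\ge1/\eps$.
We will see that all points $v$ can be supplied with potential $Q(v)$ at negligible cost.
We therefore write $\varrho_v(P)=\max\{P,Q(v)\}^{-1/p}$.

We cap the cost of each data point and charge the excess to its closest mean in $A$.
For $x\in X$ and $a\in A$, let
\[ \beta_x=(2\cdot3^p/\eps)^{1/p}\rho_A(x)\ ,\qquad\pi_x=w(x)(\beta_x/\eps)^z\ ,\qquad\pi_a=\Phi/(\eps s)\ . \]
Assign every $x$ with $d(x,A)\le\beta_x$ to a closest mean of $A$, and let $X_a$ be the set of points assigned to $a$.
Writing $\xi^+=\max\{\xi,0\}$, we define
\[ g_x(P)=\min\{\pi_x,w(x)\varrho_x(P)^z\}\ ,\qquad g_a(P)=\min\Big\{\pi_a,\sum_{x\in X_a}\big(w(x)(\varrho_a(P)+\beta_x)^z-\pi_x\big)^+\Big\}\ . \]
The \emph{surrogate cost} of $M$ is $\Psi(M)=\sum_{v\in X\cup A}g_v(P_M(v))$.

Note that $g_a(\infty)=0$ and that $\pi_x=\cO(\eps^2/\delta)\,w(x)\rho_A(x)^z$, whence $\sum_x\pi_x\le\Phi/\delta$.
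If $\max\{P',Q(v)\}\ge P$, then $g_v(P')\le g_v(P)$.
More generally, let $\pi'_x=0$ and $\pi'_a=\sum_{x\in X_a}\pi_x$.
As $z/p=m-1$, we have for all $c\ge1$
\begin{equation}\label{eq:scale}
\max\{P',Q(v)\}\ge P/c\quad\Longrightarrow\quad g_v(P')\le c^{m-1}\left(g_v(P)+\pi'_v\right)\ .
\end{equation}

The next two lemmata relate $\Psi$ to $\phi$.

\begin{lemma}\label{lem:upper}
Let $\hat P(v)=\sum_{y\in O}\max\{d(v,y),\eps\rho_A(v)\}^{-p}$.
For every constant $c\ge0$,
\[ \sum_{v\in X\cup A}g_v\big((1-c\eps)\hat P(v)\big)\le\opt+\cO(\eps)\Phi\ . \]
\end{lemma}
\begin{proof}
The values $\varrho_v$ in this sum satisfy $\varrho_v\le(1+\cO(\eps))(\rho_O(v)+\eps\rho_A(v))$.
Charge to each $x\in X$ the term $g_x$ and, if $x\in X_a$, its summand in $g_a$.
For $x\in X_a$, \eqref{eq:lip} gives $\varrho_a\le(1+\cO(\eps))(\rho_O(x)+\beta_x)$.
If the summand is positive, then $\beta_x/\eps<\varrho_a+\beta_x$, so $\beta_x=\cO(\eps)\rho_O(x)$, and the charge is at most $w(x)(\varrho_a+\beta_x)^z$.
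In all cases, the charge is at most $(1+\cO(\eps))w(x)(\rho_O(x)+\eps\rho_A(x))^z$.
The claim follows from Minkowski's inequality and $\opt\le\Phi$.
\end{proof}

\begin{lemma}[repair]\label{lem:repair}
Given $K$ means $M$ with $\Psi(M)\le2\Phi$, we can compute in polynomial time $K$ means of cost at most $\Psi(M)+\cO(\eps)\Phi$.
\end{lemma}
\begin{proof}
Suppose that $M$ loses $u$ means of $A$.
We obtain $M^+$ by adding to $M$ all $a\in A$ with $g_a(P_M(a))=\pi_a$, an $\eps\delta$-thinning of $S$, and an $\eps$-thinning of the lost means.
Then $|M^+|=K+j$ with $j\le2\eps s+\eps s+\eps u$.

If $n_A(v,R)\ge2$, then every kept $a\in\ball(v,R)$ has $r_a\le2R$, so its partner lies in $\ball(v,3R)$.
Lost means are not in $M$, so partners and the thinning of the lost means together give $n_{M^+}(v,3R)\ge\lfloor\eps n_A(v,R)\rfloor$.
This is trivial if $n_A(v,R)\le1$.
With the thinning of $S$, we get $n_{M^+}\ge q$, and thus $\rho_{M^+}(v)\le\varrho_v(P_M(v))$ for all $v$.

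We claim that $\phi(M^+)\le\Psi(M)$.
A point $x$ with $\rho_{M^+}(x)\le\beta_x/\eps$ costs at most $g_x(P_M(x))$.
Any other point has $g_x(P_M(x))=\pi_x$ and $Q(x)<\beta_x^{-p}$.
Integrating $\eps n_A(x,R)\le q(x,3R)+1$ over $R\ge d(x,A)$ gives
\[ 2\cdot3^p\beta_x^{-p}=\eps P_A(x)\le3^pQ(x)+d(x,A)^{-p}\ . \]
Hence $d(x,A)\le\beta_x$, that is, $x\in X_a$ for some $a$.
This mean is not in $M^+$, so $g_a(P_M(a))$ equals the sum in its definition.
By \eqref{eq:lip}, the cost of $x$ is at most $\pi_x$ plus its summand.
This proves the claim.

Since partners are distinct, $M^+$ loses at least $u-j$ means.
By \eqref{eq:slack}, $u-j\le4s+j$.
Together with $j\le3\eps s+\eps u$, this yields $j=\cO(\eps s)$.

Finally, we delete $j$ means one at a time, each time with the least increase in cost.
By the choice of $s$, there is a set $B^*$ of $K-s+1$ means with $\phi(B^*)\le3c_0\Phi$.
Let $B$ be the current set, with $|B|>K$.
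Lemma~\ref{lem:prune}, applied to $B$ and $B^*$, gives $W\subseteq B$ with $|W|\ge s/4$ and $\phi(B\setminus W)\le c_0(\phi(B)+3c_0\Phi)$.
The function $\xi\mapsto(P-\xi)^{1-m}-P^{1-m}$ is convex and vanishes at $0$, so it is superadditive.
Therefore,
\[ \sum_{y\in W}\big(\phi(B\setminus\{y\})-\phi(B)\big)\le\phi(B\setminus W)-\phi(B)\ . \]
Each deletion thus multiplies $\phi(B)+3c_0\Phi$ by at most $1+4c_0/s$, and all $j$ deletions multiply it by $1+\cO(\eps)$.
\end{proof}

\subsection{Decomposing the Metric}\label{sec:decomp}

\paragraph{Regular Points}
In the following, kept, lost, and new refer to $A$ and $O$.
We show that the guide dominates $O$ around most points.
Call $x\in X$ \emph{regular} if $n_{O_\new}(x,R)\le\nu(\ball(x,2R))$ for all $R$.
Call $a\in A$ \emph{regular} if $n_{O_\new}(a,R)\le n_A(a,2R)/\delta$ for all $R$.
Let $\Gamma=\eps^{-\cO(1)}$ be sufficiently large.
By the definition of $q$,
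\begin{equation}\label{eq:guide}
n_G(v,R)\le\Gamma\,(q(v,3R)+1)\qquad\text{for all $v$ and $R$.}
\end{equation}

\begin{lemma}\label{lem:regular}
The sum of $\pi_v$ over all irregular $v\in X\cup A$ is $\cO(\eps)\Phi$.
Every regular $v$ satisfies
\begin{itemize}
\item[(a)] $n_{O_\new}(v,R)\le n_G(v,6R)/\delta$ for all $R$,
\item[(b)] $n_O(v,R)\le\Gamma n_G(v,\Gamma R)$ for all $R\ge\eps\rho_A(v)$, and
\item[(c)] $P_O(v)\le\Gamma d(v,O)^{-p}$ if $v$ is a kept mean.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cover}, there are at most $4\delta s$ irregular means, and the irregular data points have $\nu$-measure at most $4s$.
The latter therefore contribute at most $4\delta\Phi$ to $\phi(A)$.
This gives the first claim.

For $v\in A$, (a) holds by definition.
For $v\in X$, it follows from Lemma~\ref{lem:net} with radius $2R$, because $O_\new\subseteq F$.
Part (c) follows from \eqref{eq:dominated}.
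For (b), it remains to count partners.
If $o$ is the partner of $a$, then $\rho_{A\setminus\{a\}}(o)\ge r_a-d(a,o)\ge d(a,o)$, and hence $d(a,o)\le2^{1/p}\rho_A(o)$.
If also $o\in\ball(v,R)$, then $\rho_A(o)\le\rho_A(v)+R\le2R/\eps$.
So $a$ is within distance $\cO(R/\eps)$ of $v$.
\end{proof}

\paragraph{A Single Partition}
For $\Delta>0$, we partition $V$ as follows.
Draw $\xi\in[1/32,1/16]$, a radius $R^*\in[\Delta/8,\Delta/4]$, and an order of $G$, uniformly and independently.
The balls $\ball(a,\xi\min\{\Delta,r_a\})$ with $a\in A$ are disjoint.
The \emph{image} of a point in such a ball is its center $a$, and every other point is its own image.
Assign each point to the first element of $G$ within distance $R^*$ of its image.
Points assigned to the same element form a part, and unassigned points form singletons.

\begin{lemma}\label{lem:partition}
All parts have diameter at most $\Delta$.
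A kept mean $a$ and its partner $o$ can be separated only if $d(a,o)>\Delta/32$.
If $d(v,y)\le R$ and $n_G(v,\Delta/16)\ge1$, then $v$ and $y$ are separated with probability
\[ \cO\left(\sqrt{R/\Delta}\,\Big(1+\ln\frac{n_G(v,\Delta)}{n_G(v,\Delta/16)}\Big)\right)\ . \]
\end{lemma}
\begin{proof}
A point is within $\Delta/16$ of its image, which gives the first claim.
If $d(a,o)\le\Delta/32$, then both points have the image $a\in G$, which gives the second.

Let $R'=\sqrt{R\Delta}$.
We may assume $R'\le\Delta/32$.
Call the ball around $a\in A$ large if $\min\{\Delta,r_a\}\ge R'$.
Over all values of $\xi$, each of $v$ and $y$ can lie in the ball of only one mean.
So the probability that a large ball contains exactly one of them is at most $64R/R'$.
If a ball contains both, they are not separated.
If no large ball contains either, then both images lie in $\ball(v,2R')$.

In this last case, consider the first $g\in G$ with $d(g,v)\le R^*+2R'$.
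Separation requires $d(g,v)>R^*-2R'$.
For the $j$-th closest element of $G$ to $v$, these two inequalities hold with probability at most $32R'/\Delta$, and only if $n_G(v,\Delta/16)<j\le n_G(v,\Delta)$.
Independently, this element precedes the $j-1$ closer ones with probability $1/j$.
Summing over $j$ concludes the proof.
\end{proof}

\paragraph{The Hierarchy}
Let $\theta=\eps^{\mathbf a}$ for a sufficiently large constant $\mathbf a$, and let $\Delta_i=\theta^{1-i}/2$.
Let $H$ be minimal such that $\Delta_H$ is at least the diameter of $V$.
For each $0\le j<H$ we draw a partition with parameter $\Delta_j$.
The \emph{cells of level $i$} are the parts of the common refinement of the partitions with $j\ge i$.
They form a tree whose root is $V$ at level $H$.
The cells of levels $0$ and $1$ are singletons.
Since $q$ is monotone and $\theta^p\le1/2$, we have for all $c>0$
\begin{equation}\label{eq:qsum}
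\sum_i q(v,c\Delta_i)\Delta_i^{-p}\le2c^pQ(v)\ .
\end{equation}

Let $v\ne y$ have their lowest common cell at level $i\ge2$, and let $E$ and $E'$ be their cells of level $i-2$.
We set $\tilde d(v,y)=d(E,E')+2\Delta_{i-2}$, so that
\begin{equation}\label{eq:dtilde}
d(v,y)\le\tilde d(v,y)\le d(v,y)+2\theta\Delta_{i-1}\ .
\end{equation}
Note that the partition with parameter $\Delta_{i-1}$ separates $v$ and $y$.
For $v\notin M$, let $\tilde P_M(v)=\sum_{y\in M}\tilde d(v,y)^{-p}$.
This is at most $P_M(v)$.

\begin{lemma}\label{lem:decomp}
Let $v\notin O$ be regular.
With probability $1-\cO(\theta^{1/4}/\eps^2)$,
\[ \max\{\tilde P_O(v),Q(v)\}\ge(1-\cO(\eps))\hat P(v)\ . \]
\end{lemma}
\begin{proof}
We may assume $Q(v)\le\hat P(v)$.
For $y\in O$, let $R_y=\max\{d(v,y),\eps\rho_A(v)\}$ and $n_y=n_O(v,2R_y)\ge1$.
Call $y$ \emph{cut} if it is separated from $v$ by a partition with $\Delta_j>\eps R_y/\theta$.
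If $y$ is not cut, then $\tilde d(v,y)\le(1+2\eps)R_y$ by \eqref{eq:dtilde}.

Let $\Delta_j>\eps R_y/\theta\ge32\Gamma R_y$ and $q_j=q(v,3\Delta_j)$.
Lemma~\ref{lem:regular}(b) gives $n_G(v,\Delta_j/16)\ge n_y/\Gamma$.
With \eqref{eq:guide}, we obtain
\[ \ln\frac{n_G(v,\Delta_j)}{n_G(v,\Delta_j/16)}\le2\ln\Gamma+\ln\Big(1+\frac{q_j}{n_y}\Big)\le(p+2)\ln\frac{\Delta_j}{R_y}+\Big(\frac{R_y}{\Delta_j}\Big)^p\frac{q_j}{n_y}\ . \]
Here we used $\ln(1+\xi)\le\ln c+\xi/c$ for $c=(\Delta_j/R_y)^p\ge1$.
By Lemma~\ref{lem:partition},
\[ \E\Big[\sum_{y\text{ cut}}R_y^{-p}\Big]\le\cO(1)\sum_{y,j:\ \Delta_j>\eps R_y/\theta}\left(\Big(\frac{R_y}{\Delta_j}\Big)^{1/4}R_y^{-p}+\Big(\frac{R_y}{\Delta_j}\Big)^{1/2}\frac{q_j\Delta_j^{-p}}{n_y}\right)\ . \]
The first terms sum to $\cO((\theta/\eps)^{1/4})\hat P(v)$.
For the second terms, fix $j$ and group the means $y$ by the interval $(2^{l-1},2^l]$ that contains $R_y$.
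Each $n_y$ is at least the size of its group, so the values $1/n_y$ in a group sum to at most $1$.
Hence, the second terms sum to $\cO((\theta/\eps)^{1/2})\sum_jq_j\Delta_j^{-p}$, which is $\cO((\theta/\eps)^{1/2})\hat P(v)$ by \eqref{eq:qsum}.
By Markov's inequality, the cut means contribute at most $\eps\hat P(v)$ to $\hat P(v)$ with the stated probability.
\end{proof}

\subsection{Rounding Labelings of a Tree}

A cell may have many children, so we cannot enumerate how its means are distributed among them.
Instead, we solve the following abstract problem by linear programming.

We are given a rooted tree and a set of labels for each node.
Every label $\ell$ has a \emph{count} $k(\ell)\in\{0,\dots,K\}$, and every label of a leaf has a non-negative cost.
For every edge, we are told which pairs of labels are compatible.
A labeling is \emph{valid} if it is compatible on all edges and the count of each inner node is the sum of the counts of its children.
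We are also given \emph{tests} $T$ with weights $c_T\ge0$.
A test at a node with label $\ell$, whose children have labels $\ell_1,\ell_2,\dots$, is a quantity
\[ T=\tau(\ell)-\sum_j\tau_j(\ell,\ell_j)\qquad\text{with}\qquad0\le\tau_j(\ell,\ell_j)\le k(\ell_j)\ . \]
We write $k_T=k(\ell)$.
For a parameter $\gamma\in(0,1)$, the \emph{value} of a labeling is the sum of its leaf costs and its \emph{penalties} $c_T(T-\gamma k_T)^+$.
Let $\val$ be the least value of a valid labeling.

\begin{lemma}[rounding]\label{lem:round}
If a valid labeling exists and the input has size $I\ge K$, then in time $I^{\cO(1/\gamma)}$ we can sample a valid labeling, together with a number $\bar T$ for each test, such that the following holds.
\begin{itemize}
\item[(a)] The expected sum of the leaf costs and the terms $c_T(\bar T-\gamma k_T)^+$ is at most $\val$.
\item[(b)] Let $\cF_v$ denote the labels on the path from the root to a leaf $v$. For every test $T$,
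\[ \E\big[\,|T-\bar T|\;\big|\;\cF_v\big]\le2\sqrt\gamma\;\E[k_T\mid\cF_v]\ . \]
\end{itemize}
\end{lemma}
\begin{proof}
Order the children of each node.
A \emph{plan} of an inner node consists of a label, with count $k$ say, a division of the children into at most $2/\gamma+1$ consecutive blocks, and counts for the blocks that sum to $k$.
A block with count above $\gamma k$ is \emph{heavy}.
It must consist of a single child, and the plan also specifies the label of that child.
A plan of a leaf is just a label.
There are $I^{\cO(1/\gamma)}$ plans.
Every valid labeling extends to plans: scan the children, and start a new block whenever adding the next child would give the current block a count above $\gamma k$.
Any two consecutive blocks then have total count above $\gamma k$, so there are at most $2/\gamma+1$ blocks.

The linear program has a variable $x_{C,\Pi}\ge0$ for each node $C$ and plan $\Pi$.
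At the root, these sum to $1$.
For each block of $\Pi$, consider the layered graph whose vertices are pairs of a position in the block and a partial count.
Its arcs give the next child a label that is compatible with the label of $\Pi$, and that is the specified one if the block is heavy.
The program contains a flow of value $x_{C,\Pi}$ in this graph, from partial count $0$ to the count of the block.
For each child $D$ of $C$ and each label $\ell$, we require that the flow on all arcs giving $\ell$ to $D$, summed over $\Pi$, equals the sum of $x_{D,\Pi'}$ over the plans $\Pi'$ with label $\ell$.

Given a solution, we sample from the top down, starting with a plan of the root drawn according to $x$.
When $C$ has received the plan $\Pi$, we independently draw one path from the normalized flow of each block.
Each child $D$ then independently draws a plan with its assigned label, proportionally to $x_{D,\cdot}$.
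The resulting labeling is valid.
By induction, $C$ receives $\Pi$ with probability $x_{C,\Pi}$.

For a test $T$ at $C$, let $\bar T=\bar T(\Pi)$ be its expectation given the plan of $C$.
The product $x_{C,\Pi}\bar T(\Pi)$ is a linear function of the variables.
So the expectation in (a) is a linear function plus a non-negative combination of positive parts of linear functions, and we minimize it by linear programming.
A valid labeling gives an integral solution with $\bar T=T$.
This proves (a).

For (b), condition on all plans on the paths from the root to $v$ and to $C$.
Given the plan of $C$, this affects at most one of its blocks.
The other blocks remain independent and keep their distributions.
The contribution of a heavy block to $T$ is fixed by the plan.
The contribution of any other block ranges over an interval whose length is its count, which is at most $\gamma k_T$.
Hence, the affected block adds at most $\gamma k_T$ to $|T-\bar T|$, and the others have total variance at most $\gamma k_T^2$.
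The conditional expectation of $|T-\bar T|$ is thus at most $(\gamma+\sqrt\gamma)k_T$.
Averaging proves (b).
\end{proof}

\subsection{Minimizing the Surrogate Cost}\label{sec:labels}

Let $\Lambda=\theta^{-\cO(1)}$ be large enough for the finitely many estimates below in which it is used as an upper bound.
None of these depends on the remaining parameters
\[ \gamma=\theta^{\mathbf b}\qquad\text{and}\qquad t=\lceil\gamma^{-4}\rceil\ , \]
where $\mathbf b$ is a sufficiently large constant that we choose last.

For a cell $C$ of level $i\ge2$, let $U_C=\Delta_{i-2}^{-p}$.
For $v\in C$, let $f_{C,v}(y)=\tilde d(v,y)^{-p}/U_C$ if $C$ is the lowest common cell of $v$ and $y$, and let $f_{C,v}(y)=0$ otherwise.
This value lies in $[0,1]$ and depends on $v$ and $y$ only through their cells of level $i-2$.
With $M(f)=\sum_{y\in M}f(y)$, we have
\[ \tilde P_M(v)=\sum_{C\ni v}U_C\,M(f_{C,v})\qquad\text{for }v\notin M\ . \]
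Sums over $C\ni v$ always range over cells of level at least $2$.

\paragraph{Labels}
We describe the means in a cell by a sample of their difference from $A$.
A \emph{sketch} of a cell $C$ is a signed measure
\[ \sigma=\sum_{a\in A\cap C}\mathbf 1_a+\frac ej\sum_{l=1}^j\pm\mathbf 1_{y_l}\ ,\qquad e\in\{0,\dots,2K\},\quad j=\min\{e,t\},\quad y_l\in C\ , \]
where $\mathbf 1_y$ is the unit mass at $y$ and the second term is absent if $e=0$.
A \emph{summary} of $C$ consists of a count $k_C\in\{0,\dots,K\}$, a sketch $\sigma_C$, and a bit $\chi_C$.
For $f:V\to[0,1]$, let $\est_C(f)$ be the number in $[0,k_C]$ closest to $\int f\,d\sigma_C$.
A cell of level at least $2$ claims to supply $v\in C$ with the potential
\[ \claim_C(v)=\chi_C\,U_C\est_C(f_{C,v})\ . \]
This is constant on each grandchild of $C$.
Let $\cB$ consist of $0$ and the numbers $(\eps/H)(3\Delta_H)^{-p}(1+\eps/H)^j$, $j=0,1,\dots$, up to $2K\Delta_0^{-p}$.

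A \emph{label} of a cell $D$ consists of a summary of $D$, a copy of a summary of its parent $C$, and a number $b_D\in\cB$.
The root has count $K$, number $0$, and no copy.
A leaf has count at most $1$, and count $0$ unless it is a candidate.
The label of a child $E$ of $D$ is compatible with that of $D$ if its copy agrees with the summary of $D$ and $b_E$ equals $b_D+\claim_C(E)$ rounded down to $\cB$.
Here, the claim is read from the copy stored at $D$, and it is $0$ if $D$ is the root.

In a valid labeling, the leaves with count $1$ form a set $M$ of $K$ means, and $k_C=|M\cap C|$.
Let $\Sigma_v=\sum_{C\ni v}\claim_C(v)$.
There are at most $H$ roundings on a path, and $Q(v)\ge(3\Delta_H)^{-p}$.
Hence, every leaf $v$ satisfies
\begin{equation}\label{eq:b}
(1-\eps)\Sigma_v-\eps Q(v)\le b_v\le\Sigma_v\ .
\end{equation}
A leaf $v\in X\cup A$ with count $0$ has cost $g_v(b_v/(1+2\eps))$.
All other leaf costs are $0$.

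\paragraph{Tests}
Let $C$ have level at least $2$, let $v\in C\cap(X\cup A)$, and let $f=f_{C,v}$.
The \emph{tests of $(C,v)$} are
\[ \chi_C\Big(\est_C(f)-\sum_{D\text{ child of }C}\est_D(f)\Big)\qquad\text{and}\qquad\chi_C\Big(\est_D(f)-\sum_{E\text{ child of }D}k_Ef(E)\Big)\ . \]
The first is located at $C$, and there is one of the second kind at each child $D$ of $C$.
All of them have weight $\pi_vU_C/(\eps Q(v))$.
They sum to $\chi_C(\est_C(f)-M(f))$, and their counts $k_T$ sum to $2k_C$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Improve}}\label{alg:improve}
\KwIn{an instance, a set $A$ of $K$ means, $\eps$}
\For{$s=1,\dots,K$}{
Compute the guide $G$ and the functions $g_v$ (Section~\ref{sec:surrogate}).\;
Draw the hierarchy (Section~\ref{sec:decomp}).\;
Sample a labeling by Lemma~\ref{lem:round}, and let $M$ be the set of leaves with count $1$.\;
Apply the procedure of Lemma~\ref{lem:repair} to $M$, obtaining $K$ means $M_s$.\;
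}
\Return{the cheapest of $M_1,\dots,M_K$}\;
\end{algorithm}

\paragraph{From Labelings to Means}

\begin{lemma}\label{lem:sound}
For every hierarchy, the sampled set $M$ satisfies $\E[\Psi(M)]\le(1+\eps)\val+\eps\Phi$.
\end{lemma}
\begin{proof}
Fix $v\in X\cup A$ and condition on $\cF_v$.
This determines whether $v\in M$, the leaf cost of $v$, and $Y_v=\sum_{C\ni v}k_CU_C$.
If $v\in M$, then $g_v(P_M(v))=0$, so let $v\notin M$.
A mean $y$ whose lowest common cell with $v$ has level $i$ contributes at most $2\Delta_{i-2}^{-p}\le2\theta^{-2p}d(v,y)^{-p}$ to $Y_v$.
Therefore,
\begin{equation}\label{eq:Y}
b_v\le Y_v\le\Lambda P_M(v)\ .
\end{equation}
Summing over all $C\ni v$ and all tests $T$ of $(C,v)$, we define
\[ \mathrm{bias}_v=\sum U_C(\bar T-\gamma k_T)^+\qquad\text{and}\qquad\mathrm{noise}_v=\sum U_C\big(\gamma k_T+|T-\bar T|\big)\ . \]
Then $b_v\le\Sigma_v\le\tilde P_M(v)+\sum U_CT\le P_M(v)+\mathrm{bias}_v+\mathrm{noise}_v$.
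By Lemma~\ref{lem:round}(b), $\E[\mathrm{noise}_v\mid\cF_v]\le6\sqrt\gamma\,Y_v$.
We distinguish three cases.

First, if $\mathrm{bias}_v>\eps Q(v)$, then $g_v(P_M(v))\le\pi_v\,\mathrm{bias}_v/(\eps Q(v))$.
This is the sum of the terms $c_T(\bar T-\gamma k_T)^+$ that belong to $v$.

Second, if $\mathrm{bias}_v\le\eps Q(v)$ and $\mathrm{noise}_v\le\eps Y_v/\Lambda$, then $b_v\le(1+2\eps)\max\{P_M(v),Q(v)\}$.
So $g_v(P_M(v))$ is at most the leaf cost of $v$.

Third, the event $\mathrm{noise}_v>\eps Y_v/\Lambda$ has conditional probability at most $6\sqrt\gamma\Lambda/\eps\le\eps\delta\Lambda^{1-m}$.
By \eqref{eq:scale} and \eqref{eq:Y}, $g_v(P_M(v))$ is always at most $\Lambda^{m-1}$ times the sum of $\pi'_v$ and the leaf cost of $v$.

Summing over $v$, the claim follows from Lemma~\ref{lem:round}(a) and $\sum_v\pi'_v\le\Phi/\delta$.
\end{proof}

\paragraph{From Optimal Means to a Labeling}

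\begin{lemma}\label{lem:complete}
Over the choice of the hierarchy, $\E[\val]\le\opt+\cO(\eps)\Phi$.
\end{lemma}
\begin{proof}
We construct a random valid labeling and bound its expected value.
Let $k_C=|O\cap C|$, and let $\chi_C=1$ if and only if $C$ contains a regular point.
It remains to choose the sketches, since the summaries determine the labels.

\emph{Sketches.}
Let $\ch(C)$ be the number of lost or new means in $C$, so that $\ch(V)\le8s$.
For a cell $C$ of level $i$, take a positive unit mass for each element of $O\cap C$ and a negative one for each element of $A\cap C$.
Discard the masses of a kept mean and its partner if both lie in one cell of level $\max\{i-2,0\}$.
Let $e_C$ be the number of remaining masses.
If $e_C\le t$, the sketch lists all of them.
Otherwise, it lists $t$ independent uniform samples from them, scaled by $e_C/t$.

We claim that $e_C\le\ch(C)+\Lambda$.
This is clear for singletons, so let $i\ge2$.
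Consider the pairs of a kept mean and its partner that meet $C$ and are not discarded.
By Lemma~\ref{lem:partition}, each has length above $\Delta_{i-2}/32$.
Let $(a,o)$ be the longest one and $R=d(a,o)$.
The kept means of all these pairs lie within distance $2R+\Delta_i\le34\theta^{-2}R$ of $a$.
Since $r_a\ge R$, there are at most $1+(34\theta^{-2})^p$ of them, which proves the claim.

Let $\ch^*(C)=\ch(C)$ if $\ch(C)>t/2$, and $\ch^*(C)=0$ otherwise.
As $t\ge2\Lambda$, we have $e_C\le t$ if $\ch^*(C)=0$, and $e_C\le2\ch^*(C)$ otherwise.
Every function $f$ to which $\est_C$ is applied takes equal values on the two points of a discarded pair.
Hence, by bounding the variance of the sample, the error $|\est_C(f)-(O\cap C)(f)|$ has expectation at most $2\ch^*(C)/\sqrt t$.
It is always at most $4\ch^*(C)$.
The values of $\ch^*$ on the children of a cell sum to at most its own value.
So every test $T$ located at a cell $D$ satisfies
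\begin{equation}\label{eq:T}
|T|\le8\ch^*(D)\qquad\text{and}\qquad\E|T|\le4\ch^*(D)/\sqrt t\ .
\end{equation}

Suppose that $\chi_C=1$ and $v\in C$.
Lemma~\ref{lem:regular}(a) for a regular point of $C$ and \eqref{eq:guide} give $\ch(C)\le(1+1/\delta)\,n_G(v,7\Delta_i)\le\Gamma^2(q(v,21\Delta_i)+1)$.
Since $t\ge4\Gamma^2$,
\begin{equation}\label{eq:chq}
\ch^*(C)\le2\Gamma^2q(v,21\Delta_i)\ .
\end{equation}
With \eqref{eq:qsum}, we obtain for every $v\in X\cup A$
\begin{equation}\label{eq:chQ}
\sum_{C\ni v}\chi_CU_C\ch^*(C)\le\Lambda Q(v)\ .
\end{equation}

\emph{Penalties.}
Fix the hierarchy.
By \eqref{eq:T} and \eqref{eq:chQ}, the tests belonging to a point $v$ have total expected penalty at most $8\Lambda\pi_v/(\eps\sqrt t)$.
Over $v\in X$, this sums to at most $\eps\Phi$.
For $v\in A$ we need more care, because $K$ may be much larger than $s$.

Call a cell $D$ \emph{turbulent} if $8\ch^*(D)>\gamma k_D$.
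By \eqref{eq:T}, only tests at turbulent cells incur a penalty.
A turbulent cell satisfies $|A\cap D|\le k_D+e_D\le10\ch(D)/\gamma$.
Call it \emph{maximal} if it has no turbulent proper ancestor.
The maximal turbulent cells are disjoint, so at most $80s/\gamma$ means of $A$ lie in a turbulent cell.
Their expected penalties sum to at most $640\Lambda\Phi/(\eps^2\gamma\sqrt t)\le\eps\Phi$.

If $a\in A$ lies in no turbulent cell, then a test of $(C,a)$ can incur a penalty only if $\chi_C=1$ and the test is located at a maximal turbulent child $D$ of $C$.
Fix such cells $D$ and $C$, and let $i$ be the level of $C$.
For all $a\in A\cap C$, the number $q(a,21\Delta_i)$ is at least $\lfloor\eps|A\cap C|\rfloor$, and it is at least $1$ by \eqref{eq:chq}.
Thus $Q(a)\ge\frac\eps2|A\cap C|(21\Delta_i)^{-p}$, and so $\sum_{a\in A\cap C}U_C/Q(a)\le\Lambda$.
By \eqref{eq:T}, the remaining expected penalties sum to at most
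\[ \sum_{D\text{ maximal turbulent}}\frac{\Phi}{\eps^2s}\cdot\Lambda\cdot\frac{4\ch(D)}{\sqrt t}\le\frac{32\Lambda\Phi}{\eps^2\sqrt t}\le\eps\Phi\ . \]

\emph{Leaf costs.}
Leaves in $O$ cost nothing, and irregular points cost $\cO(\eps)\Phi$ in total by Lemma~\ref{lem:regular}.
Let $v\notin O$ be regular.
Then $\chi_C=1$ for all $C\ni v$, and \eqref{eq:chQ} gives $\E|\Sigma_v-\tilde P_O(v)|\le2\Lambda Q(v)/\sqrt t$.
Say that $v$ \emph{fails} if this difference exceeds $\eps Q(v)$ or the inequality of Lemma~\ref{lem:decomp} does not hold.
This has probability $\cO(\theta^{1/4}/\eps^2)$.
If $v$ does not fail, then \eqref{eq:b} yields
\[ \max\{b_v/(1+2\eps),Q(v)\}\ge(1-\cO(\eps))\hat P(v)\ . \]
By Lemma~\ref{lem:upper}, the points that do not fail cost at most $\opt+\cO(\eps)\Phi$ in total.

For the failing points we use deterministic bounds.
The data points and the lost means cost at most $\Phi/\delta+4\Phi/\eps$ in total.
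Now let $a\notin O$ be a regular kept mean with partner $o$, and let $C$ be their lowest common cell.
Lemma~\ref{lem:partition} and \eqref{eq:dtilde} give $\tilde d(a,o)\le2d(a,o)$.
If $\ch^*(C)=0$, then the estimate of $C$ is exact and $\Sigma_a\ge\tilde d(a,o)^{-p}$.
Otherwise, \eqref{eq:chQ} gives $Q(a)\ge U_C\,t/(2\Lambda)\ge U_C\ge\tilde d(a,o)^{-p}$.
In both cases, \eqref{eq:b} and Lemma~\ref{lem:regular}(c) show that
\[ \max\{b_a/(1+2\eps),Q(a)\}\ge P_O(a)/(2^{p+1}\Gamma)\ . \]
As $P_O(a)=\hat P(a)$, \eqref{eq:scale} bounds the leaf cost of $a$ by $(2^{p+1}\Gamma)^{m-1}(g_a(\hat P(a))+\pi'_a)$.
By Lemma~\ref{lem:upper}, all these deterministic bounds sum to $\cO(\Gamma^{m-1}/\delta)\Phi$.
This quantity does not depend on $\theta$.
Multiplied by the failure probability, it is at most $\eps\Phi$ if $\mathbf a$ is large enough.
\end{proof}

\paragraph{Success Probability and Runtime}

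\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Consider the iteration with the correct slack.
By Lemmata~\ref{lem:sound} and~\ref{lem:complete}, $\E[\Psi(M)]\le Z$ for some $Z=\opt+\cO(\eps)\Phi$.
Since $Z+\eps\Phi\le2\Phi$, Markov's inequality gives $\Psi(M)\le Z+\eps\Phi$ with probability at least $\eps/2$.
In this case, Lemma~\ref{lem:repair} yields the claimed cost.

The height $H$ and the size of $\cB$ are polynomial in $L$ and $1/\eps$.
A cell has $\cO(K^2(2|V|)^t)$ summaries.
Hence, the labeling problem has size $L^{\cO(t)}$, and Lemma~\ref{lem:round} takes time $L^{\cO(t/\gamma)}=L^{\poly(1/\eps)}$.
This dominates all other steps.
\end{proof}

\subsection{A Lower Bound on the Runtime}

We use that the $k$-clique problem is W[1]-hard and that, under the exponential time hypothesis (ETH), it has no algorithm with runtime $f(k)n^{o(k)}$ on $n$-vertex graphs \cite{chkx06}.
The same holds if the vertices are divided into $k$ classes and the clique must contain one vertex from each.
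Our reduction uses a covering gadget in the style of \cite{feige98}.

\begin{theorem}\label{thm:lower}
Fix $m>1$ and $z\ge1$, and let $f$ be computable.
Metric fuzzy $K$-means has no approximation scheme with runtime $f(1/\eps)L^{\cO(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$, and none with runtime $f(1/\eps)L^{o(\eps^{-1/7})}$ unless ETH fails.
For randomized schemes, the same holds under the randomized versions of these hypotheses.
\end{theorem}
\begin{proof}
Let the classes be $V_1,\dots,V_k$ with $k\ge3$.
Identify the $n$ vertices with distinct non-zero vectors in $\mathbb F_2^h$, where $J=2^{h-1}=\cO(n)$.
Then $|v^\perp|=J$, and $|u^\perp\setminus v^\perp|=J/2$ for $u\ne v$.

The candidates are the vertices and the edges between different classes.
They form $K=k+\binom k2$ groups, one for each class and one for each pair of classes.
The data points have weight $1$.
They consist of a copy $X_{ij}$ of $\mathbb F_2^h$ for each ordered pair $i\ne j$, of $J$ private points for each vertex group, and of $(k-2)J$ private points for each edge group.
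Every candidate covers the private points of its group.
A vertex $v\in V_i$ also covers $v^\perp$ in each $X_{ij}$.
An edge between $u\in V_i$ and $v\in V_j$ also covers the complement of $u^\perp$ in $X_{ij}$ and the complement of $v^\perp$ in $X_{ji}$.
Thus, each candidate covers $kJ$ points and $|X|=KkJ$.
A candidate has distance $1$ from the points it covers, and all other distances between distinct elements are $2$.

If $c_x$ of the $K$ chosen means cover $x$, then $x$ costs $\psi(c_x)$, where $\psi(c)=(2^{-p}K+(1-2^{-p})c)^{1-m}$.
The average of $c_x$ is always $1$.
The vertices and edges of a clique give $c_x=1$ for all $x$, and hence cost $|X|\psi(1)$.
If there is no clique, then every solution misses a group or contains an edge that disagrees with a chosen vertex.
In both cases, at least $J/2$ points have $c_x=0$.
The convex function $\psi$ lies above its tangent at $1$, and at $0$ the gap is at least $\psi''(1)/2=\Omega(\psi(1)/K^2)$.
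So every solution costs at least $(1+\Omega(k^{-7}))|X|\psi(1)$.
A scheme run with a suitable $\eps=\Theta(k^{-7})$ therefore decides the clique problem.
\end{proof}

\section{Applications}\label{sec:appl}

Theorem~\ref{thm:main} also applies when the means may be placed anywhere in an infinite space, provided that polynomially many candidates suffice.
The first case below is the problem studied in \cite{bbb16,bbb18}, and the third includes the soft clustering problems of \cite{ei26}.

\begin{corollary}
For every fixed $m>1$, the following problems have a randomized approximation scheme with runtime $L^{\poly(1/\eps)}$, where $K$ and $D$ are part of the input.
\begin{itemize}
\item[(a)] Fuzzy $K$-means ($z=2$) in Euclidean space $\R^D$, with arbitrary means.
\item[(b)] Fuzzy $K$-median ($z=1$) in $\R^D$ with the $\ell_1$ norm, with arbitrary means.
\item[(c)] Fuzzy clustering of vertices of a connected graph with positive edge lengths, with means anywhere on the edges, for every fixed $z\ge1$.
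\end{itemize}
\end{corollary}
\begin{proof}
In each case we give $L^{\poly(1/\eps)}$ locations that support a $(1+\cO(\eps))$-approximation.
We then apply Theorem~\ref{thm:main} with $K$ candidates at each location.
Irrational distances are rounded up to multiples of a tiny number, which preserves the triangle inequality.

For (a) and (b), fix the memberships of an optimal solution.
Up to a factor, the cost of a cluster with mean $y$ is $\E\|x-y\|^z$, where $x$ is drawn proportionally to its weight times the $m$-th power of its membership.
It suffices to approximate each of these expectations.

In (a), the average of $\lceil1/\eps\rceil$ independent samples has expected cost at most $1+\eps$ times that of the true average, as observed by Inaba et al.\ \cite{iki94}.
We take the averages of all multisets of this size.

In (b), we take the coordinate-wise medians of all multisets of $j$ data points, for the least odd $j\ge\eps^{-2}$.
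The cost in one coordinate is the integral, over all thresholds, of the probability mass on the side not containing the mean.
Let $\alpha\le1/2$ be the mass of the lighter side of a threshold, so every mean pays at least $\alpha$ there.
By Chebyshev's inequality, the median of $j$ samples lies on that side with probability at most $\min\{1,4\alpha/(j(1-2\alpha)^2)\}$, and it then pays an additional $1-2\alpha$.
Distinguishing whether $1-2\alpha\le\eps$, we see that the expected excess is at most $4\eps\alpha$.

In (c), we may assume $|X|>K$.
Then $\opt\ge K^{1-m}(l/2)^z$, where $l$ is the shortest edge length.
We take the vertices and, on each edge, the points at distance $\tau(1+\eps)^j$, $j\ge0$, from an endpoint.
Move each optimal mean towards the nearer endpoint of its edge until it reaches such a location.
Its distance to any vertex grows at most by a factor $1+\eps$ or by an additive $\tau$.
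The latter is negligible for a suitable $\tau$ of polynomial bit length.
\end{proof}

\section{Discussion and Outlook}

For a fixed fuzzifier, the triangle inequality alone suffices for a PTAS, and the best possible exponent is polynomial in $1/\eps$ under the randomized ETH.
The restriction on $m$ is essential.
The fuzzy and the hard cost differ by a factor of at most $K^{m-1}$.
Hence, a scheme whose runtime is also polynomial in $1/(m-1)$ could be run with $m-1\approx\eps/\ln K$ and would give a randomized PTAS for metric $K$-means.

Our algorithm is far from practical, and we have not tried to optimize the degree of the polynomial in its exponent.
How must this degree depend on $m$?
Can the scheme be derandomized?
Finally, the proof relies on the polynomial decay of the influence of a mean.
It would be interesting to know exactly which rates of decay admit a PTAS in every metric space.

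\begin{thebibliography}{99}
\small
\bibitem{acks15} P.~Awasthi, M.~Charikar, R.~Krishnaswamy, and A.~K. Sinop. The hardness of approximation of Euclidean $k$-means. In \emph{SoCG}, 2015.
\bibitem{bi08} A.~Ben-Israel and C.~Iyigun. Probabilistic D-clustering. \emph{J. Classification}, 25, 2008.
\bibitem{bezdek84} J.~C. Bezdek, R.~Ehrlich, and W.~Full. FCM: The fuzzy $c$-means clustering algorithm. \emph{Computers \& Geosciences}, 10, 1984.
\bibitem{bbb16} J.~Bl\"omer, S.~Brauer, and K.~Bujna. A theoretical analysis of the fuzzy $K$-means problem. In \emph{ICDM}, 2016.
\bibitem{bbb18} J.~Bl\"omer, S.~Brauer, and K.~Bujna. Coresets for fuzzy $K$-means with applications. In \emph{ISAAC}, 2018. Full version: On coreset constructions for the fuzzy $K$-means problem, arXiv:1612.07516.
\bibitem{brauer17} S.~Brauer. Complexity of single-swap heuristics for metric facility location and related problems. In \emph{CIAC}, 2017. Full version: arXiv:1612.01752.
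\bibitem{ckr04} G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 34, 2004.
\bibitem{chkx06} J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.}, 72, 2006.
\bibitem{cfs21} V.~Cohen-Addad, A.~E. Feldmann, and D.~Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. \emph{J. ACM}, 68, 2021.
\bibitem{ckm16} V.~Cohen-Addad, P.~N. Klein, and C.~Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. In \emph{FOCS}, 2016.
\bibitem{dhpsy26} A.~Driemel, J.~H\"ockendorff, I.~Psarros, C.~Sohler, and D.~Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.
\bibitem{dunn73} J.~C. Dunn. A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. \emph{J. Cybernetics}, 3, 1973.
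\bibitem{ei26} D.~I. Eroglu and C.~Iyigun. A foundational perspective for partitional clustering on networks. arXiv:2607.25144, 2026.
\bibitem{frt04} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 69, 2004.
\bibitem{feige98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.
\bibitem{frs16} Z.~Friggstad, M.~Rezapour, and M.~R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. In \emph{FOCS}, 2016.
\bibitem{hmp21} W.~Huleihel, A.~Mazumdar, and S.~Pal. Fuzzy clustering with similarity queries. arXiv:2106.02212, 2021.
\bibitem{iki94} M.~Inaba, N.~Katoh, and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{SoCG}, 1994.
\bibitem{jms02} K.~Jain, M.~Mahdian, and A.~Saberi. A new greedy approach for facility location problems. In \emph{STOC}, 2002.
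\bibitem{kjny01} R.~Krishnapuram, A.~Joshi, O.~Nasraoui, and L.~Yi. Low-complexity fuzzy relational clustering algorithms for Web mining. \emph{IEEE Trans. Fuzzy Systems}, 9, 2001.
\bibitem{mrc90} R.~K. Martin, R.~L. Rardin, and B.~A. Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Operations Research}, 38, 1990.
\bibitem{ntv98} F.~Nazarov, S.~Treil, and A.~Volberg. Weak type estimates and Cotlar inequalities for Calder\'on--Zygmund operators on nonhomogeneous spaces. \emph{Int. Math. Res. Notices}, 1998.
\bibitem{pisier81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{zhd99} B.~Zhang, M.~Hsu, and U.~Dayal. $K$-harmonic means: A data clustering algorithm. Technical report, Hewlett-Packard Laboratories, 1999.
\end{thebibliography}

\end{document}
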